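# The Price of Distributional Robustness in Reject Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In reject inference, a learner sees an outcome only after accepting an individual. We determine how much it costs to learn in this way when the true success probabilities may shift within a Kullback–Leibler ball. Let $H$ be the effective horizon. Without shift, the Bayes regret on finitely many covariate states is $O(\log^2 H)$. We show that any positive radius raises it to order $H^{1/3}$, and we compute the optimal worst-case reward up to an additive $O(\log^2 H)$. A stop-loss rule attains it. We also find the frontier between nominal and robust reward, and show that the polynomial cost disappears when all labels are observed. For smooth priors on $d$-dimensional covariates, the optimal regret is $H^{(d+2)/(2d+6)}$ up to logarithmic factors. The upper bounds hold against adaptive shifts, while the lower bounds use only shifts that are constant in time.

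## 1 Introduction

A lender learns whether a borrower repays only by making the loan. Hiring and bail decisions produce the same selectively labeled data (Lakkaraju et al., 2017). Each decision therefore determines both a reward and the evidence available later.

Wei (2021) solved the Bayesian version of this problem for finitely many covariate states. Anonymous (2026) argued that one-sided feedback makes such policies especially vulnerable to distribution shift. That work adds Kullback–Leibler (KL) ambiguity to the dynamic program, and its experiments suggest that protection costs little nominal reward. It leaves three questions unanswered. Do selective labels really make robustness harder? How much nominal reward must a robust policy give up? What is achievable with continuous covariates?

Existing theory does not settle these questions. The $\log^2 H$ law for Bayes regret (Lai, 1987) assumes a correct model. General bounds for learning against an ambiguity set (Kosoy, 2024; Appel & Kosoy, 2025) are worst-case over the unknown parameter and have order $\sqrt H$ or larger.

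In this paper, we answer all three. For finitely many states, we identify the optimal robust value with its exact $H^{1/3}$ term (Theorem 1). We then compute the trade-off with nominal reward. In particular, the nominal Bayes-optimal policy has robust regret $\Omega(\sqrt H/\log H)$ (Theorem 2). For continuous covariates, we prove that the optimal exponent is $(d+2)/(2d+6)$, which recovers $1/3$ at $d=0$ and stays below $1/2$ in every dimension (Theorem 3). Finally, we show that these rates arise only when shift and selective labels occur together (Proposition 4).

## 2 Robust Regret under Reject Inference

### 2.1 Reject Inference and Distributional Ambiguity

A success surface $\rho:\mathcal X\to(0,1)$ is drawn from a known prior and hidden from the learner. At times $t=0,1,\dots$, covariates $X_t$ arrive independently from a distribution $p_0$. A possibly randomized policy $\Pi$ chooses $A_t\in\{0,1\}$ from $X_t$ and its past observations. It observes the outcome $Y_t\in\{0,1\}$ only if $A_t=1$. Its reward is $A_tr_t$, where $r_t=Y_t-c$ and $c\in(0,1)$ is the acceptance cost.

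Let $D(q,u)=q\log\frac qu+(1-q)\log\frac{1-q}{1-u}$. For a radius $\eta\ge0$, write
$$\{q\in[0,1]:D(q,u)\le\eta\}=[L(u),U(u)].$$
An adversary knows $\rho$, $X_t$ and the entire past, and may randomize. It selects $q_t\in[L(\rho(X_t)),U(\rho(X_t))]$ without seeing the learner's current randomization. Then $Y_t\sim\mathrm{Bern}(q_t)$.

Anonymous (2026) centers the ball at the posterior mean when planning, and at the true $\rho(x)$ when evaluating robustness. We use the second choice throughout, so that every policy faces the same set of environments. Our results do not concern the value of the belief-centered recursion.

### 2.2 Robust Value and Robust Regret

Let $\gamma$ be the discount factor, $H=1/(1-\gamma)$ and $\Lambda=\log H$. All results assume that $H$ is sufficiently large. The robust value of a policy is
$$V_\eta(\Pi)=\inf_{\text{adversary}}\mathbb E\sum_{t\ge0}\gamma^tA_tr_t .$$
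Define the guaranteed margin $g(x)=L(\rho(x))-c$, and let $g^+=\max\{g,0\}$. A learner who knew $\rho$ would have maximin value $H\,\mathbb E g^+(X_0)$. The *robust regret* is
$$R_\eta(\Pi)=H\,\mathbb E g^+(X_0)-V_\eta(\Pi),\qquad R^*_\eta=\inf_\Pi R_\eta(\Pi).$$
Minimizing it is the same as maximizing worst-case reward. The case $\eta=0$ gives the nominal Bayes regret $R_0$.

Let $\rho_-\le c\le\rho_+$ be the solutions of $D(c,u)=\eta$. A state is profitable under every shift if $\rho(x)>\rho_+$, and unprofitable under every shift if $\rho(x)<\rho_-$. Otherwise we call it *ambiguous*.

## 3 The Price of Robustness with Finitely Many States

### 3.1 Stop-Loss Characterization

**Assumption 1.** $\mathcal X$ is finite. The variables $\rho(x)$ are independent, with densities $\pi_x$ that are positive and locally Lipschitz on $(0,1)$.

This covers all independent Beta priors. Put $v=c(1-c)$ and $H_x=p_0(x)H$. Let $m_x$ be the probability that $x$ is ambiguous, and let $f_x$ be the density of $g(x)$ at zero:
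$$m_x=\int_{\rho_-}^{\rho_+}\pi_x(u)\,du,\qquad f_x=\pi_x(\rho_+)\,\rho_+(1-\rho_+)\frac{\operatorname{logit}\rho_+-\operatorname{logit}c}{\rho_+-c}.$$
When $\eta=0$, we have $m_x=0$ and $f_x=\pi_x(c)$.

The *stop-loss rule with limit $b$* treats each state separately. Let $S_j$ be the total reward from the first $j$ individuals accepted at that state. The rule accepts until the first $j\ge1$ with
$$S_j\le-\min\{b,\sqrt{j\Lambda}\},$$
and rejects from then on.

**Theorem 1 (Cube-root law).** *Under Assumption 1, for every $\eta_0>0$, uniformly in $\eta\in[0,\eta_0]$ and in $p_0$,*
$$R_\eta^*=3\sum_{x\in\mathcal X}\Big(\frac{v^2f_xm_x^2H_x}{16}\Big)^{1/3}+O(|\mathcal X|\log^2H).$$
*The stop-loss rule with limits $b_x=\min\{(v^2f_xH_x/(2m_x))^{1/3},\sqrt H\}$ attains this value. The implied constant depends only on $c$, $\eta_0$ and the local bounds on the prior densities.*

The formula balances two costs. An ambiguous state can exhaust the limit, which costs $m_xb$. A barely profitable state can reach the limit by chance and be rejected forever, which costs about $v^2f_xH_x/(4b^2)$. As $\eta\to0$, the contribution of state $x$ is asymptotic to $3v\pi_x(c)(\eta H_x/2)^{1/3}$.

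The least favorable shift is not the lower envelope $q_t=L(\rho(X_t))$. The adversary in our proof places ambiguous states just below break-even, where they resemble barely profitable ones.

Theorem 1 also covers two other directions proposed by Anonymous (2026). Its proof uses the KL ball only through the regularity in Lemma 5. It therefore holds for Wasserstein balls on $\{0,1\}$ with $\eta_0<\min\{c,1-c\}$, with $m_x$ and $f_x$ keeping their meanings. If labels arrive after a fixed delay of $n_0$ periods, the error term grows by at most $|\mathcal X|n_0$ (Appendix B.2).

### 3.2 The Nominal Cost of Robustness

Consider a single state and drop the subscript $x$.

**Theorem 2 (Nominal–robust frontier).** *Under Assumption 1 with $|\mathcal X|=1$, uniformly in $\eta\in[0,\eta_0]$ and $s\ge0$,*
$$\inf_\Pi\big\{R_\eta(\Pi)+sR_0(\Pi)\big\}=3\Big(\frac{v^2(f+s\pi(c))m^2H}{16}\Big)^{1/3}+O\big((1+s)\log^2H\big),$$
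*and a stop-loss rule attains this value. Consequently, for fixed $\eta>0$ and $H\to\infty$:*

1. *If $R_\eta(\Pi)\sim R^*_\eta$, then $R_0(\Pi)\ge(1-o(1))\frac{\pi(c)}{3f}R_\eta^*$. The rule of Theorem 1 attains this bound.*
2. *If $R_0(\Pi)=O(\log^2H)$, then $R_\eta(\Pi)=\Omega(\sqrt H/\log H)$. This applies to the nominal Bayes-optimal policy.*

For small radii, $\pi(c)/f$ is close to one. An optimal robust policy thus pays about one third of its robust regret even when no shift occurs.

## 4 The Price of Robustness with Continuous Covariates

### 4.1 Dimension-Dependent Rate

**Assumption 2.** The radius $\eta>0$ is fixed, $d\ge1$, and $p_0$ is uniform on the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$. In addition:

- **(a)** $\rho$ takes values in a fixed compact subinterval of $(1-e^{-\eta},1)$, and its partial derivatives up to order $d+4$ are bounded by a constant.
- **(b)** $(\rho(x),\nabla\rho(x))$ has a density on $\mathbb R^{d+1}$ that is bounded uniformly in $x$.
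- **(c)** For some $\kappa_0>0$, $\mathbb P(\min\rho\ge\rho_-,\ \max\rho\in I)\ge\kappa_0|I|$ for every interval $I$ in a neighborhood of $\rho_+$.

Condition (b) is a standard nondegeneracy condition for random fields. Condition (c) says that the prior does not exclude a population whose best members are close to break-even.

For example, take a Fourier series with independent uniform coefficients, including all terms of degree at most one. Let the constant term range around $\rho_+$ and the others around zero, with ranges small enough for (a). Conditioning on the terms of higher degree gives (b). Conditioning on a small nonconstant part gives (c). The series may be finite or infinite.

**Theorem 3 (Optimal rate in dimension $d$).** *Under Assumption 2, there are constants $\kappa,C>0$ such that*
$$\kappa\,H^{\frac{d+2}{2d+6}}\ \le\ R^*_\eta\ \le\ C\,H^{\frac{d+2}{2d+6}}\log^4H .$$
*The upper bound needs only (a) and (b). It is attained by a deterministic policy that knows only $c$, $d$ and $H$.*

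The exponent comes from small profitable pockets. With probability of order $\varepsilon$, the margin $g$ has a peak of height $\varepsilon$ and volume $\varepsilon^{d/2}$. Ignoring such peaks costs $H\varepsilon^{2+d/2}$. The adversary can flatten the slopes leading to a peak, so a search must test $\varepsilon^{-d/2}$ locations at a cost of $1/\varepsilon$ each. The two costs agree at $\varepsilon=H^{-1/(d+3)}$.

### 4.2 A Policy with Audited Credit Lines

A grid of stop-loss rules finds these pockets, but it faces two further obstacles. Profitable individuals in a cell can conceal losses on others. The boundary of a large profitable region must also be located far more precisely than the grid allows, using data that the adversary can bias. The following policy addresses both.

**Scales.** Let $h$ be the largest power of $1/4$ not exceeding $H^{-1/(2d+6)}$. An *$\ell$-cube* is a dyadic cube of side $\ell$, where $\ell$ ranges over the powers of $1/2$ in $[h,\sqrt h]$. Put $\delta_\ell=h^{d+2}/\ell^d$.

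**Accounts.** A *test set* has the form $\{x\in Q:P(x-z)\le0\}$. Here $Q$ is a $\sqrt h$-cube with lower corner $z$, and $P$ is a polynomial of degree at most $d+3$ with coefficients in $H^{-1}\mathbb Z\cap[-H,H]$. There are $H^{O(1)}$ test sets.

An *account* is a pair $(E,\delta)$ with $E\subset\mathcal X$ and $\delta>0$. Its credit is $C_0\Lambda/\delta$, where $C_0$ is a large constant depending only on $d$. An arrival is accepted if and only if it lies in an open account, and its reward is booked to the first such account in a fixed order. An account closes as soon as its net loss on *some* test set reaches its credit.

**Epochs.** Epoch $k=0,1,\dots$ lasts $2^k$ periods. Let $\{\psi_j\}$ be an orthonormal basis in $L^2([0,1]^d)$ of the polynomials of degree at most $d+3$. For an $\ell$-cube $Q'$ with lower corner $z$, put $\psi_j^{Q'}(x)=\psi_j((x-z)/\ell)$ in local coordinates. At the start of epoch $k$, compute
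$$\hat g_{Q'}=\sum_j\hat a_j\psi_j^{Q'},\qquad \hat a_j=\frac1{2^{k-1}\ell^d}\sum_{t\in\text{epoch }k-1}\mathbf 1\{X_t\in Q'\}A_tr_t\psi^{Q'}_j(X_t),$$
with $\hat g_{Q'}=0$ when $k=0$. Discard all old accounts and open the following ones.

- *Base accounts:* $(Q,h^2)$ for every $h$-cube $Q$.
- *Boundary accounts:* $(\{x\in Q:\hat g_{Q'}(x)\ge u\},\delta_\ell)$ for every $\ell$, every $\ell$-cube $Q$, each of the $2d$ translates $Q'=Q\pm(d+2)\ell e_i$, and every $u\in\{2^{-j}:0\le j\le\log_2H\}$.

After time $T=\lceil H^2\rceil$, reject everyone.

The test sets prevent concealed losses. The boundary accounts extrapolate from nearby profitable cubes. The adversary can bias an estimate on such a cube only by raising its success probabilities above $L$, which pays the learner a bonus. Lemma 8 shows that this bonus covers the damage caused by the bias.

## 5 The Role of Selective Labels

Call a prior *linear* if $\rho(x)=\langle\theta,\phi(x)\rangle$ for bounded vectors $\theta$ and $\phi(x)$ of fixed dimension, $\phi_1\equiv1$, and $\theta_1$ has a bounded density given the other coordinates. The finite Fourier priors of Section 4.1 are linear.

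**Proposition 4 (Removing either difficulty).**

1. *Under Assumption 1, if every $Y_t$ is revealed after the decision, then $R^*_\eta=O(|\mathcal X|\log^2H)$.*
2. *For a linear prior, if every $Y_t$ is revealed after the decision, then $R^*_\eta=O(H^{1/3}\log^{2/3}H)$.*
3. *For a linear prior with selective labels, $R_0^*=O(\log^4H)$.*

Table 1 collects the results. In both columns, the combination of shift and selective labels is polynomially more costly than either alone.

**Table 1: Optimal regret.**

| Setting | Finitely many states | Linear prior satisfying Assumption 2 |
|---|---|---|
| Selective labels, no shift | $O(\log^2H)$ | $O(\log^4H)$ |
| All labels, shift | $O(\log^2H)$ | $\tilde O(H^{1/3})$ |
| Selective labels, shift | $\Theta(H^{1/3})$ | $\tilde\Theta(H^{(d+2)/(2d+6)})$ |

## 6 Limitations and Conclusion

This paper determines the cost of learning a robust acceptance policy from selective labels. The cost is polynomial in the horizon for every positive radius, because unprofitable individuals can be made to resemble barely profitable ones. Limits on cumulative losses achieve the optimal rate, and with finitely many states they also achieve the optimal constant.

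Several limitations remain. First, the results concern long horizons, and the $O(\log^2H)$ term may matter at moderate ones. Second, Theorem 3 leaves a logarithmic gap and assumes periodic covariates. Its policy takes polynomial time for fixed $d$, but the exponent is large. Third, we do not claim that parts 2 and 3 of Proposition 4 are tight.

## A Related Work

### A.1 Reject Inference Problem

The feedback model appears as the one-armed bandit with covariates (Woodroofe, 1979) and as apple tasting (Helmbold et al., 2000). Kilbertus et al. (2020) and Wei (2021) study it as a policy-learning problem. We take the discounted objective and the KL ambiguity from Wei (2021) and Anonymous (2026). Local polynomial estimation for smooth contextual bandits follows Hu et al. (2022), whose reward model is correctly specified. Here the actual success probabilities may be discontinuous and may change in every period.

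### A.2 Robust Policy Learning

Si et al. (2023) learn KL-robust policies from unshifted batch data. The closest online framework is that of Kosoy (2024), Appel & Kosoy (2025) and Kosoy & Pathak (2026). It uses the same maximin benchmark against an adaptive adversary, and our robust regret is its average under a prior. Simchowitz et al. (2021) and Fan & Glynn (2021) study how bandit algorithms respond to misspecified priors and models.

### A.3 Regret Relative to a Safe Action

With full feedback, small loss relative to a safe action is compatible with near-optimal regret (Even-Dar et al., 2008; Kapralov & Panigrahy, 2011; Orabona & Pál, 2016). Proposition 4(1) adapts these betting arguments. Lattimore (2015) showed that this compatibility fails under bandit feedback; see also Müller et al. (2025). That worst-case trade-off is the closest precursor of the exponent $1/3$, although it gives neither our constants nor the exponent in Theorem 3.

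The exponential martingale and the change of measure below go back to Wald (1947). Riou et al. (2022) study related ruin probabilities for bandits. Auditing a family of subsets is in the spirit of multicalibration (Hébert-Johnson et al., 2018). Proposition 4(2) combines sleeping experts (Blum & Mansour, 2007) with the second-order update of Cesa-Bianchi et al. (2007).

## B Technical Results

The letter $C$ denotes constants independent of $H$, which may change from line to line. Put
$$\mathrm{Reg}_n=\sum_{t<n}\big(g^+(X_t)-A_tr_t\big).$$
Let $N$ be independent of everything else, with $\mathbb P(N>t)=\gamma^t$. Then $\mathbb EN=H$ and
$$R_\eta(\Pi)=\sup_{\text{adversary}}\mathbb E\,\mathrm{Reg}_N.\tag{1}$$
Since $\mathbb E(N-T)^+=H\gamma^T\le1$ for $T=\lceil H^2\rceil$, the periods after $T$ contribute $O(1)$.

### B.1 Preliminary Lemmas

**Lemma 5.** *Under Assumption 1 there is $\Delta_0>0$ such that the following holds uniformly in $\eta\in[0,\eta_0]$. On $[-\Delta_0,\Delta_0]$, the variable $g(x)$ has a Lipschitz density $f_x(\cdot)$ that is bounded above and away from zero, with $f_x(0)=f_x$. On the same interval, $U(\rho(x))-c$ has a bounded density.*

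*Proof.* Let $\rho_-(q)\le q\le\rho_+(q)$ solve $D(q,u)=\eta$. Then $L(u)>q$ if and only if $u>\rho_+(q)$, and $U(u)<q$ if and only if $u<\rho_-(q)$. Implicit differentiation gives $\rho_\pm'(q)=J(q,\rho_\pm(q))$, where
$$J(q,u)=u(1-u)\frac{\operatorname{logit}u-\operatorname{logit}q}{u-q},\qquad J(q,q)=1.$$
This function is smooth and positive on $(0,1)^2$. The densities of $L(\rho(x))$ and $U(\rho(x))$ at $q$ are $\pi_x(\rho_\pm(q))\rho'_\pm(q)$. For $q$ near $c$ and $\eta\le\eta_0$, the points $\rho_\pm(q)$ stay in a compact subset of $(0,1)$, which proves the claim. ∎

For $q=c+\Delta\in(c,1)$, let $\lambda=\lambda(\Delta)$ be the positive root of $\mathbb E_qe^{-\lambda r}=1$. Hoeffding's lemma gives $\lambda\ge8\Delta$. Solving for $q$ gives
$$c+\Delta=\frac{1-e^{-c\lambda}}{1-e^{-\lambda}}=c+\frac{v\lambda}2+O(\lambda^2).\tag{2}$$
Define the conjugate probability $q'=qe^{-\lambda(1-c)}=c-\Delta'$. Then $\Delta'=\Delta+O(\Delta^2)$, and the likelihood ratio of $\mathrm{Bern}(q)$ to $\mathrm{Bern}(q')$ is $e^{\lambda r}$.

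**Lemma 6.** *Let $F\ge0$ have Lipschitz constant $O(F(0))$ on $[0,\Delta_0]$. For $b\ge1$ and $j\in\{0,1\}$,*
$$\int_0^{\Delta_0}F(\Delta)\,\Delta\,(\lambda b)^je^{-\lambda b}\,d\Delta=(j+1)!\,\frac{v^2F(0)}{4b^2}\big(1+O(1/b)\big).$$
*If $\Lambda^2\le b\le\sqrt H$, the same holds with upper limit $\Lambda/b$.*

*Proof.* The map in (2) is analytic. After reducing $\Delta_0$ if necessary, $F(\Delta)\Delta\,d\Delta=\frac14v^2F(0)\lambda(1+O(\lambda))\,d\lambda$. Substitute $y=\lambda b$ and use $\int_0^\infty y^{j+1}e^{-y}dy=(j+1)!$. The omitted range has $y\ge8\Delta_0b$ in the first case and $y\ge8\Lambda$ in the second. In both cases it contributes $O(1/b)$. ∎

The next lemma compares two environments in which state $x$ has constant success probability $q$ or $q'$. The other states have constant, possibly random, success probabilities with the same law in both. For a given policy, define
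$$\mathrm{Miss}(\Delta)=\mathbb E_q\sum_t\gamma^t\mathbf 1\{X_t=x\}(1-A_t),\qquad \mathrm{Loss}(\Delta)=\Delta'\,\mathbb E_{q'}\sum_t\gamma^t\mathbf 1\{X_t=x\}A_t.$$

**Lemma 7.** *For every policy and every $b>0$,*
$$e^{\lambda b}\,\mathrm{Miss}(\Delta)+\Big(\lambda H_x+\frac{\lambda b+\Lambda}{\Delta'}\Big)\mathrm{Loss}(\Delta)\ \ge\ H_x\big(1+\lambda b-1/H\big).$$

*Proof.* Condition on $X_{N-1}=x$, an event independent of $N$ and of the earlier history. Put $A=A_{N-1}$ and $S=\sum_{t<N-1}\mathbf 1\{X_t=x\}A_tr_t$. The likelihood ratio of the observed history is $e^{\lambda S}$. Hence $\mathbb E_{q'}e^{\lambda S}=1$ and
$$\mathbb E_{q'}[(1-A)e^{\lambda S}]=\frac{\mathrm{Miss}}{H_x},\qquad \mathbb E_{q'}A=\frac{\mathrm{Loss}}{\Delta'H_x},\qquad \mathbb E_{q'}S=-\gamma\,\mathrm{Loss}.$$
The inequalities $e^z\ge1+z$ and $1+z\le\Lambda+e^z/H$ give
$$(1-A)e^{\lambda(S+b)}\ge(1-A)(1+\lambda b+\lambda S)\ge1+\lambda b+\lambda S-A(\lambda b+\Lambda)-e^{\lambda S}/H.$$
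Take expectations under $q'$ and multiply by $H_x$. ∎

### B.2 Proof of the Upper Bounds in Theorems 1 and 2

Fix a state $x$ and a limit $0<b\le\sqrt H$. Condition on $\rho$ and on the covariate sequence. Let $n_x$ count the arrivals at $x$ before time $n$, and let $\tau$ be the index at which the rule stops.

**Case 1: $\Delta=g(x)>0$.** Since $\mathbb E_qe^{-\lambda r}$ decreases in $q$, the process $e^{-\lambda S_{j\wedge\tau}}$ is a supermartingale under every adversary. The level $-b$ is therefore reached with probability at most $e^{-\lambda b}$. The curved boundary is active only for $j\le H$. By the Azuma–Hoeffding inequality, it is crossed at each such $j$ with probability at most $e^{-2\Lambda}=H^{-2}$.

Every accepted reward has conditional mean at least $\Delta$, so the regret at $x$ is at most $n_x\Delta(e^{-\lambda b}+1/H)$. By Lemmas 5 and 6, together with $\lambda\ge8\Delta$,
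$$\mathbb E\big[\Delta e^{-\lambda b};\ \Delta>0\big]\le\frac{v^2f_x}{4b^2}+O(b^{-3}).$$
For $b<1$ this inequality is trivial.

**Case 2: $x$ is ambiguous.** The benchmark is zero, and the loss is at most $b+1$ on every path.

**Case 3: $\Delta=c-U(\rho(x))>0$.** Let $z=-\mathbb ES_{\tau\wedge n_x}$ be the expected loss. Optional stopping gives $z\ge\Delta\,\mathbb E(\tau\wedge n_x)$. The stopping boundary and Jensen's inequality then give
$$z\le1+\sqrt{\Lambda\,\mathbb E(\tau\wedge n_x)}\le1+\sqrt{\Lambda z/\Delta}.$$
Since also $z\le b+1$, we get $z\le2+\min\{b,\Lambda/\Delta\}$. By Lemma 5, its prior expectation is $O(\Lambda^2)$.

By (1), state $x$ contributes at most
$$m_xb+\frac{v^2f_xH_x}{4b^2}+O\big(\Lambda^2+H_x/b^3\big).\tag{3}$$
The same bound holds for $R_0$, with $(m_x,f_x)$ replaced by $(0,\pi_x(c))$. Put
$$F=f_x+s\pi_x(c),\qquad b_s=\big(v^2FH_x/(2m_x)\big)^{1/3},$$
where $s=0$ for Theorem 1. If $b_s\le\sqrt H$, take $b=b_s$. Then $H_x/b^3=O(1)$, and the leading terms of $R_\eta+sR_0$ sum to
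$$\tfrac32m_xb_s=3\big(v^2Fm_x^2H_x/16\big)^{1/3}.\tag{4}$$
Otherwise take $b=\sqrt H$. Then $m_xb$ is at most the right side of (4), and the other terms are $O((1+s)\Lambda^2)$. This proves both upper bounds.

With a fixed delay $n_0$, apply the rule to the labels as they arrive. It accepts at most $n_0$ individuals beyond index $\tau$. Case 1 is unchanged, and the loss in the other cases grows by at most $n_0$. A delay cannot help the learner, so the lower bound below still applies. ∎

### B.3 Proof of the Lower Bounds in Theorems 1 and 2

The adversary chooses a constant $q(x)$ independently for each state. It always satisfies $(q(x)-c)^+=g^+(x)$, so every period contributes nonnegative conditional expected regret.

Fix $x$ and put $b=b_s$. If $m_x=0$, $b<\Lambda^2$ or $b>\sqrt H$, then (4) is $O((1+s)\Lambda^2)$, and the choice $q(x)=L(\rho(x))$ suffices. Otherwise, let $\Delta_1=\Lambda/b$ and $F(\Delta)=f_x(\Delta)+s\pi_x(c+\Delta)$. On $(0,\Delta_1)$ define
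$$w(\Delta)=F(\Delta)\,\Delta\,e^{-\lambda b}\Big(\lambda H_x+\frac{\lambda b+\Lambda}{\Delta'}\Big).$$
On this interval, $\Delta/2\le\Delta'\le2\Delta$. Since $v^2FH_x/(4b^2)=m_xb/2$, Lemma 6 gives
$$\int_0^{\Delta_1}w=m_x+O\big((1+s)\Lambda/b\big).$$

Let $\mathcal E$ be the event that $g(x)\le-2\Delta_1$ and $U(\rho(x))\ge c$. Lemma 5 gives $\mathbb P(\mathcal E)\ge m_x-O(\Lambda/b)$. Therefore
$$\alpha:=\min\Big\{1,\ \mathbb P(\mathcal E)\Big/\int w\Big\}\ \ge\ 1-O\Big(\frac{(1+s)\Lambda}{m_xb}\Big).$$
The adversary selects a random part of $\mathcal E$ with total probability $\alpha\int w$. There it draws $\Delta$ with density proportional to $w$ and sets $q(x)=c-\Delta'$, which is feasible on $\mathcal E$. Everywhere else it sets $q(x)=L(\rho(x))$.

The contribution of $x$ to $R_\eta+sR_0$ is then at least
$$\int_0^{\Delta_1}F(\Delta)\,\Delta\,\mathrm{Miss}(\Delta)\,d\Delta+\alpha\int_0^{\Delta_1}w(\Delta)\,\mathrm{Loss}(\Delta)\,d\Delta.$$
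For Theorem 1, this uses $s=0$ and independence across states. For Theorem 2 there are no other states, so the nominal and robust regrets involve the same function $\mathrm{Miss}$. Multiply the first integral by $\alpha\le1$, then apply Lemmas 7 and 6. The contribution is at least
$$\alpha H_x\int_0^{\Delta_1}F(\Delta)\Delta e^{-\lambda b}(1+\lambda b-1/H)\,d\Delta=\tfrac32\alpha m_xb\,\big(1+O(1/b)\big)\ge\tfrac32m_xb-O\big((1+s)\Lambda\big).$$
By (4), this proves both lower bounds.

It remains to prove the two consequences in Theorem 2. If $R_\eta(\Pi)\sim R_\eta^*$, then for each fixed $s>0$,
$$sR_0(\Pi)\ge\big[(1+s\pi(c)/f)^{1/3}-1-o(1)\big]R^*_\eta.$$
Letting $s\downarrow0$ proves the first inequality, and (3) with $\eta=0$ shows that it is attained. For the second consequence, take $s=\kappa_1\sqrt H/\Lambda^3$ with $\kappa_1$ small. The main term has order at least $\kappa_1^{1/3}\sqrt H/\Lambda$. The error term and $sR_0(\Pi)$ together are $O(\kappa_1\sqrt H/\Lambda+\Lambda^2)$. Finally, Theorem 1 with $\eta=0$ gives $R_0^*=O(\Lambda^2)$, so this applies to the nominal optimum. ∎

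### B.4 Proof of the Upper Bound in Theorem 3

By the proof of Lemma 5, $L$ is smooth with positive derivative on $(1-e^{-\eta},1)$. Hence $g$ also has bounded derivatives up to order $d+4$, and $(g(x),\nabla g(x))$ has a uniformly bounded density. Let $M\ge1$ bound $|\nabla g|_\infty$, and put $\delta_*=\delta_{\sqrt h}=h^{(d+4)/2}$. Note that $\ell^{d+4}\le\delta_*\le\delta_\ell\le h^2$ at every scale.

**Losses.** On each $\sqrt h$-cube, round the Taylor polynomial of $g$ and lower its constant term. This gives an admissible polynomial $P$ with $P\le g\le P+C\delta_*$. Let $W$ be the union of the resulting test sets. Then
$$\{g\le0\}\subset W\subset\{g\le C\delta_*\}.$$
Each account lies in a single $\sqrt h$-cube, so its net loss on $W$ never exceeds its credit plus one. There are $O(\Lambda)$ epochs, $O(\Lambda)$ scales and $O(\Lambda)$ thresholds, and $\ell^{-d}/\delta_\ell=h^{-d-2}$. The total loss on $W$ is therefore $O(\Lambda^4h^{-d-2})$.

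Define the *bonus* $\beta_t=q_t-c-g(X_t)\ge0$. The density bound gives $\mathbb E[g^+(X_t);X_t\in W]\le C\delta_*^2$. For $n\le T$, it follows that
$$\mathbb E\,\mathrm{Reg}_n\le C\Lambda^4h^{-d-2}+Cnh^{d+4}+\mathbb E\sum_{t<n}\Big[(1-A_t)g^+(X_t)-\mathbf 1\{X_t\notin W\}A_t\beta_t\Big].\tag{5}$$
Let $B_k(E)=\sum_{t\in\text{epoch }k}\mathbf 1\{X_t\in E\setminus W\}A_t\beta_t$. Write $B_k=B_k(\mathcal X)$ and $B_{-1}=0$.

**A good event.** Call an account $(E,\delta)$ *sound* if $g\ge\delta$ on $E$. Given $\rho$, soundness is determined when the account opens. For every reward booked to a sound account, Hoeffding's lemma shows that $e^{-8\delta r_t}$ has conditional mean at most one. By the maximal inequality for supermartingales, a given test set closes the account with probability at most $H^{-8C_0}$.

Put $\nu_k=(\Lambda/(2^kh^d))^{1/2}$. For an $\ell$-cube $Q'$, let $a_j=\ell^{-d}\int_{Q'}g\psi_j^{Q'}$. Given $\rho$, the variables
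$$\xi_t=\mathbf 1\{X_t\in Q'\}(r_t-\beta_t)\psi_j^{Q'}(X_t)-\ell^da_j$$
are bounded martingale differences with conditional variance $O(\ell^d)$. We use the inequality of Freedman (1975): if the increments are bounded by $a$ and their conditional variances sum to at most $\sigma^2$, then $\mathbb P(|\sum\xi_t|\ge z)\le2\exp(-z^2/(2\sigma^2+2az/3))$. When $\nu_k\le1$, it gives
$$\Big|\sum_{t\in\text{epoch }k-1}\xi_t\Big|\le C2^{k-1}\ell^d\nu_k\tag{6}$$
except with probability below any prescribed power of $1/H$.

Let $\mathcal G$ be the event that no sound account closes during its epoch and that all instances of (6) hold. A union bound gives $\mathbb P(\mathcal G^c)\le1/H$.

**Lemma 8 (The bonus pays for the bias).** *Let $Z_k$ be the set of points lying in no sound account of epoch $k$. Put $\omega(x)=h^2\min\{1,(h/|\nabla g(x)|_\infty)^{d/2}\}$. On $\mathcal G$,*
$$\int_{Z_k}g^+\le\int g^+\,\mathbf 1\{g\le C(\omega+\nu_k)\}+2^{-k}B_{k-1}.$$

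*Proof.* The claim is trivial if $\nu_k>1$, so assume $\nu_k\le1$. Let $K\ge4M$ be a large constant, chosen at the end. Unless indicated, the constants below do not depend on $K$.

Take $x\in Z_k$ with $g(x)>0$, and put $G=|\nabla g(x)|_\infty$. The base account containing $x$ is not sound, so
$$g(x)\le C(Gh+h^2).\tag{7}$$
If $G\le Kh$, then $g(x)\le C_K\omega(x)$, and the first term of the claim covers $x$.

Otherwise, choose the dyadic $\ell$ with $M\ell^2\le Gh<4M\ell^2$. Then
$$h\sqrt{K/(4M)}<\ell\le\sqrt h,\qquad\ell\le G/\sqrt K,\qquad\delta_\ell\le C\omega(x).$$
Let $Q$ be the $\ell$-cube containing $x$, and choose $i$ with $|\partial_ig(x)|=G$. Let $Q'$ be the translate of $Q$ by $(d+2)\ell$ in the uphill direction of coordinate $i$. For large $K$, Taylor's theorem shows that every $y\in Q'$ satisfies
$$g(y)\ge(d+2)\ell G-d\ell G-C\ell^2\ge\ell G\ge Kh^2.$$
Thus $Q'$ is disjoint from $W$ and is covered by sound base accounts. Every arrival in $Q'$ was therefore accepted in epoch $k-1$.

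Put $\bar\beta=B_{k-1}(Q')/(2^{k-1}\ell^d)$. Since $\beta_t\ge0$, (6) gives $|\hat a_j-a_j|\le C(\nu_k+\bar\beta)$. The functions $\psi_j^{Q'}$ are bounded on $Q\cup Q'$, and the map $g\mapsto\sum_ja_j\psi_j^{Q'}$ reproduces polynomials of degree at most $d+3$. Comparing $g$ with its Taylor polynomial and using $\ell^{d+4}\le\delta_\ell$, we obtain
$$\sup_Q|\hat g_{Q'}-g|\le\epsilon:=C(\delta_\ell+\nu_k+\bar\beta).$$
If $\epsilon+\delta_\ell\le1$, some threshold $u$ lies in $[\epsilon+\delta_\ell,\,2(\epsilon+\delta_\ell)]$. Its boundary account is sound and hence does not contain $x$. This gives $g(x)\le3\epsilon+2\delta_\ell$, which also holds trivially if $\epsilon+\delta_\ell>1$. So either $g(x)\le C(\omega(x)+\nu_k)$ or $g(x)\le C\bar\beta$.

It remains to integrate over the points of the second kind. Fix a pair $(Q,Q')$ that arises from such a point. For large $K$, $\partial_ig$ has constant sign on $Q$ and magnitude at least $M\ell^2/(2h)$. By (7), every point assigned to this pair has $0<g\le C\ell^2$. These points therefore occupy length at most $Ch$ on each line in direction $i$, and volume at most $Ch\ell^{d-1}$ in total. Their contribution to the integral is at most
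$$Ch\ell^{d-1}\bar\beta\le C\,\frac h\ell\,2^{-k}B_{k-1}(Q').$$
At each scale, the cubes $Q'$ are disjoint and each occurs in at most $2d$ pairs. Summing over the pairs and over the dyadic scales $\ell>h\sqrt{K/(4M)}$ gives at most $CK^{-1/2}2^{-k}B_{k-1}$. Choose $K$ so that $CK^{-1/2}\le1$. ∎

**Completion of the proof.** The density bound for $(g(x),\nabla g(x))$ gives
$$\mathbb E\int g^+\mathbf 1\{g\le C(\omega+\nu_k)\}\le C\int_{|z|_\infty\le M}\Big(h^4\min\{1,(h/|z|_\infty)^d\}+\nu_k^2\Big)dz\le C\big(\Lambda h^{d+4}+\nu_k^2\big).$$
Suppose that epoch $k$ has $n_k\in[1,2^k]$ periods before time $n$. Its arrivals are independent of $(\rho,Z_k)$, and on $\mathcal G$ every rejected arrival lies in $Z_k$. By Lemma 8, the rejections in this epoch contribute to (5) at most
$$Cn_k\big(\Lambda h^{d+4}+1/H\big)+C\Lambda h^{-d}+\mathbb EB_{k-1}.$$
Epoch $k-1$ is complete by time $n$, so the negative term in (5) cancels $\mathbb EB_{k-1}$. Summing over epochs gives
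$$\mathbb E\,\mathrm{Reg}_n\le C\Lambda^4h^{-d-2}+Cn\big(\Lambda h^{d+4}+1/H\big).$$
Now apply (1). Both $h^{-d-2}$ and $Hh^{d+4}$ have order $H^{(d+2)/(2d+6)}$. ∎

### B.5 Proof of the Lower Bound in Theorem 3

Put $\varepsilon=H^{-1/(d+3)}$. If $\min\rho\ge\rho_-$, the adversary uses
$$q(x)=c+\max\{g(x),-\varepsilon\}.$$
This is feasible because $U(\rho(x))\ge c$ everywhere. Otherwise it uses $q=L(\rho)$. In both cases $(q-c)^+=g^+$, so every period contributes nonnegative conditional expected regret. We keep only the first $\lfloor H\rfloor$ periods, in which $\gamma^t\ge1/4$.

Consider the events
$$\mathcal E_0=\{\min\rho\ge\rho_-,\ \max g\le-\varepsilon\},\qquad\mathcal E_1=\{\min\rho\ge\rho_-,\ \varepsilon\le\max g\le2\varepsilon\}.$$
Assumption 2(c) gives $\mathbb P(\mathcal E_0)=\Omega(1)$ and $\mathbb P(\mathcal E_1)=\Omega(\varepsilon)$. On $\mathcal E_0$ we have $q\equiv c-\varepsilon$. Let $P_0$ be the law of the observations in that environment, and put $n_*=\kappa_2\varepsilon^{-2-d/2}$ for a small constant $\kappa_2$.

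**Case 1: the expected number of acceptances under $P_0$ exceeds $n_*$.** Then $\mathcal E_0$ contributes regret $\Omega(\varepsilon n_*)=\Omega(\varepsilon^{-1-d/2})$.

**Case 2: it is at most $n_*$.** If $\max g\le2\varepsilon$ and $g(x)>-\varepsilon$, the bound on the second derivatives forces $|\nabla g(x)|\le C\sqrt\varepsilon$. By Assumption 2(b), for every $x$,
$$\mathbb P\big(g(x)>-\varepsilon\mid\mathcal E_1\big)\le C\varepsilon^{1+d/2}/\mathbb P(\mathcal E_1)\le C\varepsilon^{d/2}.$$
Let $P_\rho$ be the law of the observations for a given $\rho\in\mathcal E_1$. The chain rule gives
$$\mathrm{KL}(P_0\|P_\rho)\le C\varepsilon^2\,\mathbb E_{P_0}\sum_tA_t\mathbf 1\{g(X_t)>-\varepsilon\}.$$
Its conditional mean given $\mathcal E_1$ is at most $C\varepsilon^{2+d/2}n_*=C\kappa_2$. For small $\kappa_2$, Pinsker's inequality puts the mixture of the $P_\rho$ within total variation $1/8$ of $P_0$. By Markov's inequality, given $\mathcal E_1$, there are at most $8n_*$ acceptances with probability at least $3/4$.

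On $\mathcal E_1$, we have $g\ge\varepsilon/2$ on a ball of radius $\Omega(\sqrt\varepsilon)$ around a maximizer. By Chebyshev's inequality, this ball receives $\Omega(H\varepsilon^{d/2})$ arrivals with probability at least $3/4$. Moreover, $H\varepsilon^{d/2}=\varepsilon^{-3-d/2}\gg n_*$. With conditional probability at least $1/2$, the policy therefore rejects $\Omega(H\varepsilon^{d/2})$ of these arrivals. Hence $\mathcal E_1$ contributes regret $\Omega(H\varepsilon^{2+d/2})$.

In both cases the bound is $\Omega(H^{(d+2)/(2d+6)})$. ∎

### B.6 Proof of Proposition 4

Parts 1 and 2 use the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

**Part 1.** Treat each state separately. Let $J=\lceil\log_2H\rceil$, and start with weights $w_j=1$ for $1\le j\le J$. At each arrival, put $Z=\sum_j2^{-j}w_j$, $a=\min\{1,Z\}$ and $\zeta=a/Z$. Accept with probability $a$, then update $w_j\leftarrow w_j(1+2^{-j}\zeta r)$.

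The weights stay positive and sum to $J+\sum_ta_tr_t$. The expected loss is therefore at most $J$, and $w_j\le J+n$ up to time $n$. Suppose that $\Delta=g(x)\ge2/H$, and choose $j$ with $2^{-j}\in(\Delta/4,\Delta/2]$. Then
$$\log(J+n)\ge\mathbb E\log w_j\ge\frac{\Delta^2}8\,\mathbb E\sum_t\zeta_t.$$
Since $1-a_t\le\zeta_t$, the regret is at most $8\log(J+n)/\Delta$. For $0<\Delta<2/H$ it is at most $2n/H$. Lemma 5 and (1) give $O(\Lambda^2)$ per state.

**Part 2.** Put $\lambda=(\Lambda/H)^{1/3}$. Consider the sets $\{x:\langle\theta',\phi(x)\rangle\ge0\}$, with $\theta'$ in a grid of mesh $1/H$ in a large fixed ball. Their number is $J=H^{O(1)}$. One of them, $E^*$, satisfies $\{g\ge C\lambda\}\subset E^*\subset\{g\ge16\lambda\}$.

Give each set an accepting weight, active on the set, and a rejecting weight, active on its complement. All weights start at one. Accept with probability $a_t$ equal to the accepting share of the active weight. With $z_t=r_t-4\lambda$, multiply the active accepting weights by $1+\lambda(1-a_t)z_t$ and the active rejecting weights by $1-\lambda a_tz_t$. The total weight remains $2J$. Taking logarithms of the two weights of $E^*$ and using $z_t^2\le4$ gives
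$$\sum_{t:X_t\in E^*}(1-a_t)(r_t-8\lambda)\le\frac{\log2J}\lambda,\qquad-\sum_{t:X_t\notin E^*}a_tr_t\le\frac{\log2J}\lambda.$$
On $E^*$, the conditional mean of $r_t-8\lambda$ is at least $g(X_t)/2$. Also $\mathbb E[g^+(X_t);X_t\notin E^*]=O(\lambda^2)$, by the density bound on $\theta_1$. The regret is thus $O(\Lambda/\lambda+H\lambda^2)$, as claimed.

**Part 3.** Here $g=\rho-c$. Write $\phi_t=\phi(X_t)$, let $\mu$ be a large multiple of $\Lambda$, and put $V_t=\mu I+\sum_{i<t}A_i\phi_i\phi_i^\top$. Let $\hat\theta_t=V_t^{-1}\sum_{i<t}A_iY_i\phi_i$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/H$ we have $\|\hat\theta_t-\theta\|_{V_t}\le C_1\sqrt\Lambda$ for all $t\le T$. Accept if and only if
$$\langle\hat\theta_t,\phi_t\rangle+C_1\sqrt\Lambda\,\|\phi_t\|_{V_t^{-1}}\ge c.$$
On this event, all arrivals with $g\ge0$ are accepted. An accepted arrival with $g\le-u<0$ has $\|\phi_t\|^2_{V_t^{-1}}\ge u^2/(C\Lambda)$.

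Use the epochs of Section 4.2, and define
$$\Sigma_k(z)=\mu I+2^k\int\phi\phi^\top\mathbf 1\{g\ge z\}\,dp_0.$$
We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $\bar d\times\bar d$ matrices have norm at most $a$ and expected sum $I$, their sum dominates $I/2$ except with probability $\bar de^{-1/(8a)}$. Apply it, after normalization, to $\mu I$ split into small deterministic terms and to the arrivals with $g\ge0$ before epoch $k$. With probability at least $1-1/H$, we obtain $V_t\succeq\Sigma_k(0)/4$ at the start of every epoch.

Let $\mathcal I$ be the set of acceptance times in epoch $k$ with $-2u<g(X_t)\le-u$. Add the corresponding terms to $\Sigma_k(0)$ one at a time, using $\det(V+\phi\phi^\top)=(1+\|\phi\|^2_{V^{-1}})\det V$. On the two events above, this gives
$$\frac{|\mathcal I|u^2}{C\Lambda}\le\log\det\Big(\Sigma_k(0)+\sum_{t\in\mathcal I}\phi_t\phi_t^\top\Big)-\log\det\Sigma_k(0).$$
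Enlarge the sum to all arrivals of the epoch with $-2u\le g<0$. By concavity, the expectation of the right side given $\theta$ is at most $\Phi(-2u)-\Phi(0)$, where $\Phi=\log\det\Sigma_k$.

The function $\Phi$ is monotone with total variation $O(\Lambda)$, and changing $\theta_1$ only translates it. Averaging over $\theta_1$ gives $\mathbb E[\Phi(-2u)-\Phi(0)]\le Cu\Lambda$. The expected regret from $\mathcal I$ on the two events is therefore $O(\Lambda^2)$. There are $O(\Lambda)$ epochs and $O(\Lambda)$ dyadic values $u\ge1/H$. Smaller margins and the exceptional events contribute $O(1)$ by (1), so the total is $O(\Lambda^4)$. ∎
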